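# Optimal channel reversal for qudit ensembles by random purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ copies of an unknown qudit state, close to a given full rank state, each of which has passed through a known channel $C$ that is invertible as a linear map. Bowles, Guţă and Adesso found the largest rate at which copies of the original state can be recovered with vanishing trace norm error. Their proof rests on local asymptotic normality for mixed states, established by a long representation theoretic analysis. We give a short, self-contained proof. After a random purification of the noisy ensemble, $C^{-1}$ lifts to a linear map on vectors, and the optimal rate is the inverse square of the norm of this map. The converse follows from analytic continuation and the Cauchy–Schwarz inequality. The spectrum may be degenerate, and the error decays polynomially at the optimal rate itself. The same tools give the Gaussian formulation of the theorem, including the normal approximation that enters its statement. As an example, we obtain the reversal rate of an invertible phase flip channel in closed form.

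## 1. Introduction

A noisy quantum channel $C:M(\mathbb C^d)\to M(\mathbb C^d)$ is often invertible as a linear map, but its inverse is a channel only when $C$ is unitary. On a large ensemble of identically prepared systems, the noise can still be undone if we accept fewer systems at the output. The channel reversal problem asks for the largest rate $\Gamma=m/n$ at which channels $R_n$ can realise
$$
R_n\big(C(\tau)^{\otimes n}\big)\approx\tau^{\otimes m}
$$
in trace norm, uniformly over the unknown states $\tau$ near a full rank state $\rho$.

After treating the purification of qubits in [2], Bowles, Guţă and Adesso solved this problem in [1, Theorem 4.2], for invertible $C$ and non-degenerate $\rho$. They map the ensemble to a quantum-classical Gaussian state, reverse a Gaussian channel, and map back. Both halves of their proof use the local asymptotic normality (LAN) theorem of Kahn and Guţă [3]. The proof of that theorem takes more than thirty pages of estimates on Young diagrams and representations of $SU(d)$.

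Related rates have recently been expressed through quantum Fisher information matrices. Kazi and Marvian [4] use Schur sampling to change the purity of qubits, and show that the rate is governed by the complex right logarithmic derivative (RLD) information. For compact group orbits, pure states are treated in [5], and mixed states by Yamaguchi and Tajima [6], who extend LAN for the purpose. We know of no earlier proof of the general reversal theorem that avoids LAN.

In this paper we reduce the problem to pure states. Write $[\xi]$ for the pure state along a vector $\xi$. The construction is
$$
\begin{array}{ccc}
C(\tau)^{\otimes n}&\xrightarrow{\quad R_n\quad}&\tau^{\otimes m}\\
{\scriptstyle\text{purify}}\ \big\downarrow&&\big\uparrow\ {\scriptstyle\text{discard environment}}\\
{[\psi+v]}^{\otimes n}&\xrightarrow{\quad\Lambda\quad}&{[\varphi+Zv]}^{\otimes m}
\end{array}
$$
where $\psi$ is a preliminary estimate of the purification and $v$ is a small unknown vector. We prove the following.

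- A linear map $Z$ can be implemented as in the bottom row, with error of second order in $v$, whenever $m\|Z\|^2\le n$ (Theorem 2.2).
- Near a full rank state, $C^{-1}$ lifts to an explicit linear map $Z$, and $\|Z\|^{-2}$ is the smallest factor by which $C$ multiplies the complex RLD information (Theorem 4.1).
- This factor is the optimal reversal rate, and it equals the rate $(k^\star)^2$ of [1] (Theorem 4.2).

The lift is the central new step. The left arrow is the random purification channel of Tang, Wright and Zhandry [7], for which we include the short construction of Girardi, Mele and Lami [8]. Reductions to purifications have been used in tomography [9] and metrology [10]. The scheme of purifying, processing and tracing out appears in work on mixed state cloning [11, 12]. Localising the state with a small part of the sample is standard in quantum statistics, see [1, 3].

Section 2 solves the pure state problem and section 3 reviews random purification. Section 4 describes the reversing channel and states the main theorem, section 5 treats the phase flip, and section 6 concludes. Appendices A and B prove that the channel is optimal. Appendix C is needed only to recover the Gaussian formulation of [1]. No result of [1] or [3] is used.

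## 2. Conversion of pure state ensembles

### 2.1. Product states and coherent states

Let $[\xi]:=|\xi\rangle\langle\xi|/\|\xi\|^2$. For a unit vector $\xi$ and a state $\omega$, the Fuchs–van de Graaf inequality reads
$$
\|\omega-[\xi]\|_1\le 2\sqrt{1-\langle\xi,\omega\xi\rangle}.\tag{1}
$$
The Fock space $\mathcal F(\mathcal H)$ is the closed span of the exponential vectors $e(u)$, $u\in\mathcal H$, which satisfy $\langle e(u),e(w)\rangle=e^{\langle u,w\rangle}$. The states $[e(u)]$ are the coherent states. It is well known that they approximate pure product states (see e.g. [13]). We need the following form of this fact.

**Lemma 2.1.** *Let $\psi$ be a unit vector in a finite dimensional Hilbert space $\mathcal K$. There are channels $\mathcal E_n$ from $\mathcal K^{\otimes n}$ to $\mathcal F(\psi^\perp)$, and $\mathcal D_n$ in the opposite direction, such that for every $v\perp\psi$ both*
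$$
\big\|\mathcal E_n([\psi+v]^{\otimes n})-[e(\sqrt n\,v)]\big\|_1
\quad\text{and}\quad
\big\|\mathcal D_n([e(\sqrt n\,v)])-[\psi+v]^{\otimes n}\big\|_1
$$
*are at most $\sqrt{2n}\,\|v\|^2$.*

*Proof.* Each kernel $\langle v,w\rangle^j=\langle v^{\otimes j},w^{\otimes j}\rangle$ is positive semidefinite. Since $\binom nj\le n^j/j!$, so is $e^{n\langle v,w\rangle}-(1+\langle v,w\rangle)^n$. Therefore
$$
A:\ e(\sqrt n\,v)\longmapsto(\psi+v)^{\otimes n},\qquad v\perp\psi,
$$
extends to a linear contraction. Put $\mathcal D_n(y)=AyA^*+\mathrm{Tr}\big((\mathbf 1-A^*A)y\big)\,\omega_0$ with a fixed state $\omega_0$, and define $\mathcal E_n$ in the same way from $A^*$. In both directions, the overlap of the output with the pure target state is at least
$$
\frac{\|(\psi+v)^{\otimes n}\|^2}{\|e(\sqrt n\,v)\|^2}=(1+\|v\|^2)^n e^{-n\|v\|^2}\ge 1-\frac n2\|v\|^4,
$$
because $\log(1+s)\ge s-s^2/2$ for $s\ge0$. Now apply (1). $\square$

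### 2.2. Implementing a linear map

**Theorem 2.2.** *Let $\psi,\varphi\in\mathcal K$ be unit vectors, and let $Z:\psi^\perp\to\varphi^\perp$ be linear with $m\|Z\|^2\le n$. There is a channel $\Lambda$ such that for all $v\perp\psi$*
$$
\big\|\Lambda([\psi+v]^{\otimes n})-[\varphi+Zv]^{\otimes m}\big\|_1\le\sqrt{2n}\,\|v\|^2+\sqrt{2m}\,\|Zv\|^2 .
$$

*Proof.* The map $K=\sqrt{m/n}\,Z$ is a contraction, and
$$
e(u)\longmapsto e(Ku)\otimes e\big(\sqrt{\mathbf 1-K^*K}\,u\big)
$$
preserves inner products. Applying this isometry and discarding the second factor sends $[e(\sqrt n\,v)]$ to $[e(\sqrt m\,Zv)]$. Precede this channel by $\mathcal E_n$ at $\psi$, and follow it by $\mathcal D_m$ at $\varphi$. $\square$

The condition on $Z$ is the local counterpart of the ordering of quantum geometric tensors in [5].

## 3. Quick review of random purification

From now on $d\ge2$, and $\mathcal K=M(\mathbb C^d)$ with the inner product $\mathrm{Tr}(\xi^*\zeta)$. We identify $\mathcal K$ with $\mathbb C^d\otimes\mathbb C^d$, the second factor being an environment $E$. Then $a\otimes\mathbf 1$ is left multiplication by $a$, and
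$$
\mathrm{Tr}_E|\xi\rangle\langle\xi|=\xi\xi^* .
$$
The purifications of a state $\sigma$ are the vectors $\sqrt\sigma\,U$ with $U$ unitary. Let $dU$ be the Haar probability measure.

**Theorem 3.1** ([7, 8]). *There is a channel $P_n$ such that, for every state $\sigma$,*
$$
P_n(\sigma^{\otimes n})=\int[\sqrt\sigma\,U]^{\otimes n}\,dU .
$$

*Proof* (following [8]). Let $\Pi=\int(|U\rangle\langle U|)^{\otimes n}dU$. Since $\mathrm{Tr}_{E^n}\Pi=\mathbf 1$, the map $P_n(y)=\Pi^{1/2}(y\otimes\mathbf 1)\Pi^{1/2}$ is a channel.

For selfadjoint $h$, the commutator of $\Pi$ with $(e^{zh}\otimes\mathbf 1)^{\otimes n}$ is an entire function of $z$. It vanishes for imaginary $z$ by invariance of $dU$, and hence for all $z$. So $\Pi$ commutes with $D=(\sqrt\sigma\otimes\mathbf 1)^{\otimes n}$ for $\sigma>0$, and by continuity for every state $\sigma$. Thus $P_n(\sigma^{\otimes n})=\Pi^{1/2}D^2\Pi^{1/2}=D\Pi D$, as claimed. $\square$

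The channel does not reveal which purification $\xi$ it has produced, so we estimate $\xi$ from $\ell$ copies. Apply a fixed informationally complete measurement, with finitely many outcomes, to each copy. Linear inversion gives an average $\widehat P$ of $\ell$ independent bounded matrices with mean $[\xi]$. Hence $\mathbb E\|\widehat P-[\xi]\|_2^2=O(1/\ell)$, uniformly in $\xi$.

Choose a unit vector $\psi$ such that $[\psi]$ is a pure state nearest to $\widehat P$ in Hilbert–Schmidt norm. The triangle inequality gives
$$
\delta^2:=1-|\langle\psi,\xi\rangle|^2=\tfrac12\|[\psi]-[\xi]\|_2^2,\qquad \mathbb E\,\delta^2=O(1/\ell).\tag{2}
$$
If $\delta\le1/2$, then $[\xi]=[\psi+v]$ with $v\perp\psi$ and $\|v\|=\delta/\sqrt{1-\delta^2}\le2\delta$.

## 4. Optimal reversal for mixed qudit ensembles

Let $C$ be a channel that is invertible as a linear map. Then $C^{-1}$ preserves traces and adjoints. If $\rho$ has full rank, so does $C(\rho)$. Indeed, every positive $y$ is dominated by a multiple of $\rho$, so a null vector of $C(\rho)$ would be annihilated by the whole range of $C$.

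Fix a full rank state $\rho$ and $0<\epsilon<1/2$. For a rate $\Gamma>0$, put $m=\lfloor\Gamma n\rfloor$. As in [1], a reversing channel is judged by its local maximum risk over states $\tau$,
$$
\mathcal R_{\max}(R_n,\rho,\Gamma)=\sup_{\|\tau-\rho\|_1\le n^{-1/2+\epsilon}}\big\|R_n\big(C(\tau)^{\otimes n}\big)-\tau^{\otimes m}\big\|_1 .
$$

For a full rank state $\omega$, let $\|x\|_\omega^2=\mathrm{Tr}(x\omega^{-1}x^*)$ be the RLD metric, and define
$$
\Gamma^\star(\omega)=\min_{x\ne0,\ \mathrm{Tr}\,x=0}\ \frac{\|C(x)\|^2_{C(\omega)}}{\|x\|^2_\omega}>0.\tag{3}
$$
The minimum is over all *complex* traceless matrices. The next theorem, proved in Appendix A, shows that this number is determined by the norm of a map between purifications.

**Theorem 4.1.** *Let $\omega$ be a full rank state, let $\psi$ be any purification of $C(\omega)$, and let $\varphi=\sqrt\omega$. For $v\perp\psi$, set*
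$$
x=C^{-1}(v\psi^*),\qquad Zv=x\varphi^{-1}.
$$
*Then $Z$ is a linear map from $\psi^\perp$ to $\varphi^\perp$ with $\|Z\|^2=1/\Gamma^\star(\omega)$. Moreover, for real $t$,*
$$
\begin{aligned}
C^{-1}\big((\psi+v)(\psi+v)^*\big)&=\omega+x+x^*+C^{-1}(vv^*),\\
(\varphi+tZv)(\varphi+tZv)^*&=\omega+t(x+x^*)+t^2(Zv)(Zv)^*.
\end{aligned}\tag{4}
$$

Thus, if $[\psi+v]$ purifies $C(\tau)$, then $[\varphi+Zv]$ purifies $\tau$ up to second order in $v$. This leads to the following reversing channel $\widetilde R_n$, defined for large $n$. Put
$$
r=\max\{n^{-1/2+\epsilon},\,n^{-1/3}\},\qquad \ell=\lceil rn\rceil .
$$

1. Apply $P_n$ to the noisy ensemble.
2. Use $\ell$ copies to obtain the estimate $\psi$ of section 3, and put $\omega=C^{-1}(\psi\psi^*)$. If $\omega$ is not positive definite, output a fixed state and stop.
3. Convert the other $n-\ell$ copies into $m$ copies by applying Theorem 2.2 to $tZ$. Here $Z$ is given by Theorem 4.1, and $t=\min\{1,(n-\ell)\Gamma^\star(\omega)/m\}^{1/2}$, so that $m\|tZ\|^2\le n-\ell$.
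4. Discard the environments.

To state the result also in the form given in [1], we recall the Gaussian model. Let $O_1,\dots,O_{d^2-1}$ be a basis of the selfadjoint matrices with $\mathrm{Tr}(\rho O)=0$, and write
$$
\mu(y)_a=\mathrm{Tr}(O_ay),\qquad \Sigma_{ab}=\mathrm{Tr}(\rho O_aO_b)=V_{ab}+\tfrac i2\Omega_{ab},
$$
with $V$ and $\Omega$ real. Let $\Phi(M,V)$ be the Gaussian state with mean $M$ and covariance $V$ on the quantum-classical system with commutator matrix $i\Omega$. Primes denote the same objects at $C(\rho)$. Define the real invertible matrix $X$ by $\mu'(C(x))=X^T\mu(x)$ for traceless $x$.

The Gaussian reversal problem asks for the largest $k$, denoted $k^\star$, such that some channel $H$ satisfies
$$
H\big(\Phi(X^TM,V')\big)=\Phi(kM,V)\qquad\text{for all }M.\tag{5}
$$
We write $H^\star$ for any solution with $k=k^\star$. We call $T_n,S_n$ *LAN channels of exponent $\epsilon$ at $\rho$* if
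$$
\big\|T_n(\tau^{\otimes n})-\Phi(\sqrt n\,\mu(\tau),V)\big\|_1\to0,\qquad
\big\|S_n\big(\Phi(\sqrt n\,\mu(\tau),V)\big)-\tau^{\otimes n}\big\|_1\to0,
$$
uniformly over $\|\tau-\rho\|_1\le c\,n^{-1/2+\epsilon}$ for each constant $c$. The channels used in [1] are of this kind for sufficiently small $\epsilon$.

**Theorem 4.2.** *Let $\rho$ be a full rank state, let $C$ be a channel that is invertible as a linear map, and let $0<\epsilon<1/2$. The maximum reversal rate is $\Gamma^\star=\Gamma^\star(\rho)$. More precisely:*

*(i) If $0<\Gamma\le\Gamma^\star$, then $\mathcal R_{\max}(\widetilde R_n,\rho,\Gamma)=O\big(n^{-1/6}+n^{-1/4+\epsilon/2}\big)$.*

*(ii) If $\Gamma>\Gamma^\star$, then $\liminf_n\mathcal R_{\max}(R_n,\rho,\Gamma)>0$ for every sequence of channels $R_n$.*

*(iii) The Gaussian optimum is attained, and*
$$
\Gamma^\star=(k^\star)^2=\Big[\lambda_{\max}\big(\Sigma^{-1/2}(X^{-1})^T\,\Sigma'\,X^{-1}\Sigma^{-1/2}\big)\Big]^{-1}.
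$$
*For any LAN channels $T_n$ at $C(\rho)$ and $S_n$ at $\rho$ of exponent $\epsilon$, the risk of $R_n^\star=S_{\lfloor\Gamma^\star n\rfloor}\circ H^\star\circ T_n$ at rate $\Gamma^\star$ tends to zero. Such LAN channels exist for every $\epsilon<1/4$.*

Parts (i) and (ii) are proved in Appendix B, and part (iii) in Appendix C. Together they contain [1, Theorem 4.2], without its assumption of a non-degenerate spectrum.

## 5. Example: the phase flip channel

The qubit phase flip channel multiplies off-diagonal entries by $\eta=2p-1$, and is invertible when $p\ne1/2$. For a full rank state $\rho$ and a traceless matrix $x$, write
$$
\rho=\begin{pmatrix}s&w\\ \bar w&1-s\end{pmatrix},\qquad x=\begin{pmatrix}\alpha&\beta\\ \gamma&-\alpha\end{pmatrix}.
$$
Then $\det\rho\,\|x\|_\rho^2=|\alpha|^2+q$, where
$$
q=s|\beta|^2+(1-s)|\gamma|^2+2\,\mathrm{Re}\big(w(\gamma\bar\alpha-\alpha\bar\beta)\big).
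$$
The channel multiplies $w,\beta,\gamma$ by $\eta$, and hence $q$ by $\eta^2$. Therefore
$$
\det C(\rho)\,\|C(x)\|^2_{C(\rho)}=\eta^2\det\rho\,\|x\|_\rho^2+(1-\eta^2)|\alpha|^2 ,
$$
and the minimum in (3) is attained at $\alpha=0$. If $\mathbf r$ and $\mathbf r'$ are the Bloch vectors of $\rho$ and $C(\rho)$, we obtain
$$
\Gamma^\star=(2p-1)^2\,\frac{1-\|\mathbf r\|^2}{1-\|\mathbf r'\|^2}.
$$
For $\mathbf r$ on the $z$ axis or the $x$ axis, this reduces to the values found in [1, section 5].

## 6. Conclusions

Near a full rank state, an invertible channel is optimally reversed by purifying the ensemble, applying a lossy linear map to the fluctuations, and discarding the environment. The RLD metric determines the rate because it is the Hilbert space norm of the fluctuations of a purification. The argument never separates eigenvalues from eigenvectors, so it needs neither Young diagrams nor spectral gaps. As in [1], we have not treated states of deficient rank, or the value of the minimax risk above the optimal rate.

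## Appendix A. Proof of Theorem 4.1

The matrix $\psi$ is invertible, since $\psi\psi^*=C(\omega)>0$. Hence $v\mapsto x=C^{-1}(v\psi^*)$ is a linear bijection of $M(\mathbb C^d)$. It satisfies
$$
\langle\psi,v\rangle=\mathrm{Tr}(v\psi^*)=\mathrm{Tr}\,x=\langle\varphi,x\varphi^{-1}\rangle .
$$
So it maps $\psi^\perp$ onto the traceless matrices, and $Z$ maps $\psi^\perp$ into $\varphi^\perp$. From $v=C(x)(\psi^*)^{-1}$ and $Zv=x\omega^{-1/2}$ we get
$$
\|v\|=\|C(x)\|_{C(\omega)},\qquad\|Zv\|=\|x\|_\omega .
$$
By (3), $\|Z\|^2=1/\Gamma^\star(\omega)$. The identities (4) follow by expanding the products. $\square$

## Appendix B. Proof of Theorem 4.2, parts (i) and (ii)

Let $\omega$ be a full rank state. For any matrix $y$ and any traceless $x$,
$$
\|y\|_1\le\|y\|_\omega,\qquad \big\|(\omega+x)^{\otimes m}\big\|^2_{\omega^{\otimes m}}=(1+\|x\|_\omega^2)^m .\tag{6}
$$
The first relation is Cauchy–Schwarz for $y=(y\omega^{-1/2})\omega^{1/2}$, and the second follows by expanding the trace.

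For states $\tau>0$ and $\tau'$, put $s=m\|\tau'-\tau\|_\tau^2$. By (6), $\|\tau'^{\otimes m}-\tau^{\otimes m}\|_1^2\le\min\{4,e^s-1\}\le4s$. That is,
$$
\|\tau'^{\otimes m}-\tau^{\otimes m}\|_1\le2\sqrt m\,\|\tau'-\tau\|_\tau .\tag{7}
$$

### B.1. Achievability

Let $n$ be large and $\|\tau-\rho\|_1\le r$. All implied constants below depend only on $\rho$ and $C$. By Theorem 3.1 and convexity of the norm, it suffices to bound the error when steps 2–4 act on $[\xi]^{\otimes n}$, for an arbitrary purification $\xi$ of $C(\tau)$. We claim that, conditionally on the estimate $\psi$, this error is
$$
O\big(\sqrt n\,(\delta^2+r\delta)\big).\tag{8}
$$
The error never exceeds $2$, so we may assume that $\delta$ is below a small fixed constant.

We have $\omega-\tau=C^{-1}(\psi\psi^*-\xi\xi^*)=O(\delta)$. Hence $(1-s)\rho\le\omega\le(1+s)\rho$ for some $s=O(r+\delta)$ with $s\le1/2$. In particular $\omega$ is a full rank state, and $C(\omega)\le(1+s)C(\rho)$. Inserting these bounds into (3) gives
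$$
\Gamma^\star(\omega)\ge\frac{1-s}{1+s}\,\Gamma^\star(\rho).
$$
Since $m\le\Gamma^\star(\rho)n$ and $\ell/n=O(r)$, it follows that $\|Z\|=O(1)$ and $1-t=O(r+\delta)$.

Write $[\xi]=[\psi+v]$ with $v\perp\psi$ and $\|v\|\le2\delta$. By Theorem 2.2, the output is within $O(\sqrt n\,\delta^2)$ of $\tau'^{\otimes m}$, where $\tau'=\mathrm{Tr}_E[\varphi+tZv]$. The vectors $\psi+v$ and $\varphi+tZv$ have squared norms $1+O(\delta^2)$, so (4) gives
$$
\tau=\omega+x+x^*+O(\delta^2),\qquad\tau'=\omega+t(x+x^*)+O(\delta^2).
$$
As $x=O(\delta)$, we obtain $\tau'-\tau=O(\delta^2+r\delta)$. Now (7) proves (8).

Averaging (8) with the help of (2), the risk is
$$
O\Big(\frac{\sqrt n}{\ell}+r\sqrt{\frac n\ell}\Big)=O\Big(\frac1{r\sqrt n}+\sqrt r\Big)=O(\sqrt r),
$$
where the last step uses $r\ge n^{-1/3}$. This proves (i). $\square$

### B.2. Optimality

For exact conversions, the bound on the rate is the monotonicity of the RLD metric [14]. That metric is not stable under small trace norm errors, an obstacle also met in [4, 6]. We deal with it by continuing the product states to complex parameters and testing them against bounded operators.

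Suppose that $\mathcal R_{\max}(R_n,\rho,\Gamma)\to0$ along a subsequence, to which all limits below refer. Put $\sigma=C(\rho)$, and for complex traceless $x$ let
$$
Y_n(x)=\big(\rho+x/\sqrt n\big)^{\otimes m},\qquad Y_n'(x)=\big(\sigma+C(x)/\sqrt n\big)^{\otimes n}.
$$
For every sequence $B_n$ bounded in operator norm, we claim that
$$
f_n(x):=\mathrm{Tr}\Big(B_n^*\big(R_n(Y'_n(x))-Y_n(x)\big)\Big)\longrightarrow0\qquad\text{for all complex traceless }x.\tag{9}
$$
For selfadjoint $x$ this holds by assumption. The $f_n$ are polynomials in $x$, and by (6) they are uniformly bounded on bounded sets. By Montel's theorem, every subsequence has a further subsequence converging to an entire function. This function vanishes at all selfadjoint $x$, and hence identically. This proves (9).

Now fix $x$, and put
$$
g=\mathbf 1+x\rho^{-1}/\sqrt n,\qquad G=g^{\otimes m},\qquad Q=G^*G,
$$
so that $Y_n(x)=G\rho^{\otimes m}$. We have $\mathrm{Tr}(\rho\,g^*g)=1+\|x\|_\rho^2/n$ and $g^*g-\mathbf 1=O(n^{-1/2})$. Hence $\mathrm{Tr}\big(\rho\,(g^*g)^2\big)=1+O(1/n)$, and $\mathrm{Tr}(\rho^{\otimes m}Q^2)\le c$ for a constant $c$ independent of $n$.

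For $L\ge2c$, take $B_n=G\,1_{[0,L]}(Q)$. Then $\|B_n\|^2\le L$, and
$$
B_n^*G=B_n^*B_n=Q\,1_{[0,L]}(Q)\ge Q-Q^2/L .
$$
Consequently
$$
a_n:=\mathrm{Tr}\big(B_n^*Y_n(x)\big)=\mathrm{Tr}\big(B_n^*B_n\,\rho^{\otimes m}\big)\ge\big(1+\|x\|_\rho^2/n\big)^m-c/L,\tag{10}
$$
and $1/2\le a_n\le L$.

Let $K_j$ be Kraus operators of $R_n$, and write $\sigma_n=\sigma^{\otimes n}$. The Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\big|\mathrm{Tr}\big(B_n^*R_n(Y_n'(x))\big)\big|^2
&=\Big|\sum_j\big\langle B_nK_j\sigma_n^{1/2},\ K_jY'_n(x)\sigma_n^{-1/2}\big\rangle\Big|^2\\
&\le\mathrm{Tr}\big(B_n^*B_nR_n(\sigma_n)\big)\,\|Y_n'(x)\|^2_{\sigma_n}.
\end{aligned}
$$
The left side is $a_n^2+o(1)$ by (9). The first factor on the right is $a_n+o(1)$, since $\|R_n(\sigma_n)-\rho^{\otimes m}\|_1\to0$. The second is at most $\exp\|C(x)\|_\sigma^2$ by (6). Dividing by $a_n$ and using (10), we find
$$
\exp\big(\Gamma\|x\|_\rho^2\big)-c/L\le\exp\|C(x)\|_\sigma^2 .
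$$
Letting $L\to\infty$ gives $\Gamma\|x\|_\rho^2\le\|C(x)\|_\sigma^2$. Since $x$ was arbitrary, $\Gamma\le\Gamma^\star$. This proves (ii). $\square$

## Appendix C. Proof of Theorem 4.2, part (iii)

We use the standard complete positivity criterion for Gaussian maps (see [15], and [16] for quantum-classical systems). Consider two Gaussian families with complex covariances $\Sigma_j=V_j+\frac i2\Omega_j\ge0$ and $V_j>0$, for $j=1,2$. If a real matrix $Y$ satisfies
$$
Y^T\Sigma_1Y\le\Sigma_2,\tag{11}
$$
then the map $W_z\mapsto W_{Yz}\exp\big(-\frac12z^T(V_2-Y^TV_1Y)z\big)$ on Weyl operators defines a channel. This channel sends $\Phi(M,V_1)$ to $\Phi(Y^TM,V_2)$ for all $M$.

### C.1. Existence of LAN channels

Let $\epsilon<1/4$, $\|\tau-\rho\|_1=O(n^{-1/2+\epsilon})$, $M=\sqrt n\,\mu(\tau)$ and $\psi=\sqrt\rho$.

On $\mathcal F(\psi^\perp)$, let $F(w)=a(w)+a^*(w)$ be the field operators. In the state $[e(u)]$ they are Gaussian, with means $2\,\mathrm{Re}\langle w,u\rangle$ and complex covariances $\langle w,w'\rangle$. The vectors $w_a=O_a\psi$ form a complex basis of $\psi^\perp$ with Gram matrix $\Sigma$. We take the two groups $F(w_a)$ and $F(iw_a)$ as canonical coordinates. Their means are real linear coordinates for $u$.

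The first group has mean $\nu(u)=\mu(u\psi+\psi u^*)$. Expanding $(\psi+v)(\psi+v)^*$ shows that
$$
\mu\big(\mathrm{Tr}_E[\psi+v]\big)=\nu(v)+O(\|v\|^2)\qquad\text{for all }v\perp\psi.\tag{12}
$$
By (11), restriction to the first group is a channel sending $[e(u)]$ to $\Phi(\nu(u),V)$. Since $\nu$ is onto and $\|[e(u)]-[e(u')]\|_1\le2\|u-u'\|$, the map $M\mapsto\Phi(M,V)$ is Lipschitz in trace norm.

*The channel $T_n$.* Apply $P_n$, and estimate the purification from $\ell=\lceil n^{2/3}\rceil$ copies as in section 3, now choosing the nearest state of the form $[\psi\widehat U]$ with $\widehat U$ unitary. The true purification $\sqrt\tau\,U$ is within $O(n^{-1/2+\epsilon})$ of $\psi U$. The triangle inequality therefore gives $\mathbb E\,\delta^2=O(n^{-2/3}+n^{-1+2\epsilon})$ in place of (2).

Undo $\widehat U$ on the environments of the remaining copies. If $\delta\le1/2$, each copy is now in a purification $[\psi+v]$ of $\tau$, with $v\perp\psi$ and $\|v\|\le2\delta$. Apply $\mathcal E_{n-\ell}$ and restrict to the first group. The result is within $O(\sqrt n\,\delta^2)$ of $\Phi(\sqrt{n-\ell}\,\nu(v),V)$. By (12) and the Lipschitz property, its distance from $\Phi(M,V)$ is
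$$
O\big(\sqrt n\,\delta^2+\ell\delta/\sqrt n\big)=O\big(\sqrt n\,(\delta^2+n^{-2/3})\big).
$$
This bound holds trivially when $\delta>1/2$. Its expectation is $O(n^{-1/6}+n^{-1/2+2\epsilon})$, which tends to zero.

*The channel $S_n$.* Put $t=1-n^{-1/4}$ and $N=2V/(1-t^2)$. Let $u$ be the random vector whose first group of means is $tM$, and whose second group is normally distributed with mean zero and covariance $N$. The mixture of the states $[e(u)]$ is Gaussian, with mean $(tM,0)$ and complex covariance
$$
\begin{pmatrix}\Sigma&i\Sigma\\-i\Sigma&\Sigma+N\end{pmatrix}\ \ge\ \begin{pmatrix}t^2\Sigma&0\\0&0\end{pmatrix}.
$$
The inequality follows by taking a Schur complement, because $2V=\Sigma+\overline\Sigma$ implies $N\ge\Sigma/(1-t^2)$. By (11), a channel independent of $M$ produces this mixture from $\Phi(M,V)$.

Apply $\mathcal D_n$ and discard the environments. Given $u$, the output is within $O(\|u\|^2/\sqrt n)$ of $\tau'^{\otimes n}$, where $\tau'=\mathrm{Tr}_E[\psi+u/\sqrt n]$. By (12),
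$$
\sqrt n\,\mu(\tau'-\tau)=(t-1)M+O(\|u\|^2/\sqrt n).
$$
Here $\|M\|=O(n^\epsilon)$ and $\mathbb E\|u\|^2=O(n^{2\epsilon}+n^{1/4})$. Since $\mu$ is injective on traceless matrices, (7) bounds the total error by $O(n^{\epsilon-1/4})$, which tends to zero.

The same constructions apply at $C(\rho)$.

### C.2. Identification of the rate

Every complex traceless $x$ can be written uniquely as $x=\sum_bc_bO_b\rho$. Then $\mu(x)=\Sigma c$, and
$$
\|x\|_\rho^2=c^*\Sigma c=\mu(x)^*\Sigma^{-1}\mu(x).
$$
The same formula holds at $C(\rho)$. For $k>0$, definition (3) therefore gives
$$
k^2\le\Gamma^\star\iff k^2\Sigma^{-1}\le X\Sigma'^{-1}X^T\iff k^2(X^{-1})^T\Sigma'X^{-1}\le\Sigma .
$$
This proves the eigenvalue formula for $\Gamma^\star$. By (11) with $Y=kX^{-1}$, it also shows that (5) has a solution for $k=\sqrt{\Gamma^\star}$.

Conversely, let $H$ be any channel satisfying (5) for some $k>0$, and put $m=\lfloor k^2n\rfloor$. Take LAN channels $T_n$ at $C(\rho)$ and $S_m$ at $\rho$ of exponent $\epsilon$. Uniformly over $\|\tau-\rho\|_1\le n^{-1/2+\epsilon}$, and up to errors $o(1)$ in trace norm,
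$$
C(\tau)^{\otimes n}\ \xrightarrow{\ T_n\ }\ \Phi(X^TM,V')\ \xrightarrow{\ H\ }\ \Phi(kM,V)\ \xrightarrow{\ S_m\ }\ \tau'^{\otimes m},
$$
where $M=\sqrt n\,\mu(\tau)$ and $\tau'=\rho+k\sqrt{n/m}\,(\tau-\rho)=\tau+O(1/n)$. By (7), the risk of $S_m\circ H\circ T_n$ at rate $k^2$ tends to zero.

LAN channels of exponent $1/8$ exist by C.1, so part (ii) with that exponent forces $k^2\le\Gamma^\star$. Hence $(k^\star)^2=\Gamma^\star$. Taking $H=H^\star$ in the preceding paragraph proves the assertion about $R_n^\star$. $\square$
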